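# A SHORT CONVERGENCE PROOF OF STOCHASTIC PROXIMAL LINEARIZED ADMM FOR SPARSE CONTROL OF A RANDOM ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorems of Song, Wang, Wu and Yang for the stochastic proximal linearized ADMM, applied to box-constrained sparse control of a uniformly elliptic random equation. The multiplier recursion can be summed explicitly, and this turns the two optimality conditions of the method into a quadratic penalty estimate for the averaged iterates. One pathwise inequality then yields convergence in mean, the $O(\ln K/K)$ rate and the high-probability bound. We assume an admissible initial control and the original proximal parameters, and we allow every relaxation factor in $(0,2]$. The original constants are retained, apart from a corrected exponent of the volume of the domain. The original form of the probability bound is obtained when its confidence parameter exceeds an explicit threshold, and an example shows that a threshold is necessary.

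*Mathematics subject classification:* 90C15, 90C25, 62L20, 35R60.

*Key words:* PDE-constrained optimization, Stochastic optimization, Sparse distributed control, Alternating direction method of multipliers, Quadratic penalty.

## 1. Introduction

When the coefficients of a partial differential equation are uncertain, it is natural to look for a control that performs well on average [8]. An $L^1$ cost is often added so that the control acts on only a small part of the domain [14]. These two requirements lead to the model problem

$$
\begin{aligned}
\min_{y,u}\quad & \frac12\,\mathbb E\int_\Omega |y-y_d|^2dx+\frac\alpha2\int_\Omega|u|^2dx+\beta\int_\Omega|u|\,dx\\
\text{s.t.}\quad & -\nabla\cdot(a(x,\xi)\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u\in U^{ad}.
\end{aligned}
\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $y_d\in L^2(\Omega)$, $\alpha,\beta>0$, and

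$$
U^{ad}=\{u\in L^2(\Omega): u_a\le u\le u_b\ \text{a.e.}\}
$$

for real numbers $u_a\le u_b$. The sample $\xi$ ranges over a probability space $(\mathcal E,\mathcal F,\mathcal P)$. The map $\xi\mapsto a(\cdot,\xi)\in C^1(\bar\Omega)$ is assumed to be measurable and bounded, with $a\ge a_{\min}>0$.

Song, Wang, Wu and Yang [13] solve (1.1) by a stochastic alternating direction method of multipliers (ADMM) with the relaxation of Eckstein and Bertsekas [5]. Their Theorems 3.1–3.3 give convergence in mean, an $O(\ln K/K)$ rate after $K$ iterations, and a high-probability bound. Their proof writes the problem as a variational inequality and the method as a predictor-corrector scheme, in the manner of [7]. It measures progress in a matrix-induced norm and carries a free test multiplier, which is removed at the end by a lemma of Xu [15].

For stochastic ADMM without relaxation, the $O(\ln K/K)$ rate goes back to Ouyang, He and Gray [11], whose proof also uses a variational inequality and a free multiplier. Hu, Guo and Han [10] study expected rates and large deviations for a relaxed stochastic method. Deng, Song, Wang and Yang [4] analyze a different, accelerated scheme in Hilbert space. In the deterministic case, Adona, Gonçalves and Melo [1] obtain ergodic bounds for relaxation factors up to and including $2$.

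For splitting methods with a single step size, Davis and Yin [3] and Yurtsever, Gu and Sra [16] work with the Douglas–Rachford variable and bound the averaged residual by telescoping. Rates have also been derived from quadratic penalties of growing weight in the analysis of Lagrangian methods; see Sabach and Teboulle [12]. We borrow both ideas, as well as the standard estimate for a gradient step of length $1/(\alpha k)$ [9].

Our observation is that, after a shift, the multiplier of the relaxed method is an affine function of the accumulated constraint residual. Once it is substituted, the optimality conditions of the two subproblems add up to a telescoping sum of squares. The argument needs no variational inequality operator, predictor sequence, matrix norm or test multiplier, and no separate convergence proof for the auxiliary variable. The relaxation factor $\varrho$ is restricted only by the sign of one coefficient, so $\varrho=2$ is covered too.

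We prove all three theorems of [13], with two corrections to their statements. First, the volume $|\Omega|$ in the constants should be $|\Omega|^{1/2}$; the printed constants remain valid when $|\Omega|\ge1$ (Remark 2.1). Second, the probability bound is stated in [13] for every confidence parameter $\theta\ge0$, but it can fail for small $\theta$ (Remark 3.2). We prove a bound valid for every $\theta\geq0$ and deduce the printed form whenever $\theta\sqrt{K\ln K}>\max\{1,\ln K\}$. This includes all $\theta\ge1$ and $K\ge2$.

Section 2 recalls the reduced problem and the method. Section 3 contains the convergence analysis, and Section 4 concludes.

## 2. The Model Problem and the Stochastic ADMM

### 2.1. Reformulation of the model problem

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. By the Lax–Milgram theorem, the state equation has a unique weak solution $y=S_\xi u\in H_0^1(\Omega)$. We regard $S_\xi$ as a linear operator on $L^2(\Omega)$. It depends continuously on the coefficient, and hence measurably on $\xi$. Set

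$$
F(u,\xi)=\frac12\|S_\xi u-y_d\|^2+\frac\alpha2\|u\|^2,\qquad f(u)=\mathbb E[F(u,\xi)],\qquad g(z)=\beta\|z\|_{L^1(\Omega)}.
$$

Then (1.1) becomes

$$
\min\ J(u,z)=f(u)+g(z)\qquad\text{s.t.}\quad u=z,\quad u\in U^{ad},\quad z\in L^2(\Omega).
\tag{2.1}
$$

Let $C_p$ be the Poincaré constant of $\Omega$, and put $\kappa=C_p^2/a_{\min}$ and

$$
M=\kappa\|y_d\|+(\kappa^2+\alpha)\max\{|u_a|,|u_b|\}\,|\Omega|^{1/2},\qquad D=(u_b-u_a)|\Omega|^{1/2}.
\tag{2.2}
$$

The number $D$ is the diameter of $U^{ad}$.

**Lemma 2.1.** *We have $\nabla f(u)=\mathbb E[\nabla F(u,\xi)]$, and both $\|\nabla F(u,\xi)\|$ and $\|\nabla f(u)\|$ are at most $M$ on $U^{ad}$. Moreover,*

$$
f(u+h)\ge f(u)+\langle\nabla f(u),h\rangle+\frac\alpha2\|h\|^2,\qquad\forall\, u,h\in L^2(\Omega).
\tag{2.3}
$$

*Proof.* Testing the state equation with $y$ gives $\|y\|^2\le C_p^2\|\nabla y\|^2\le\kappa\|u\|\|y\|$, so $\|S_\xi\|\le\kappa$. Expanding the squares, we find

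$$
F(u+h,\xi)=F(u,\xi)+\langle\alpha u+S_\xi^*(S_\xi u-y_d),h\rangle+\frac12\|S_\xi h\|^2+\frac\alpha2\|h\|^2 .
$$

This identifies $\nabla F(u,\xi)$ and bounds its norm by $M$ on $U^{ad}$. The remaining claims follow by taking expectations. $\square$

By (2.3), problem (2.1) has a unique solution $(u^*,z^*)$, and $z^*=u^*$. We write $J^*=J(u^*,z^*)$. Since $f$ and $g$ are convex and continuous, the subdifferential sum rule [6, Ch. I] provides a Lagrange multiplier, that is, an element $\lambda^*\in L^2(\Omega)$ with

$$
-\lambda^*\in\partial g(u^*),\qquad\langle\nabla f(u^*)-\lambda^*,u-u^*\rangle\ge0,\quad\forall\, u\in U^{ad}.
$$

Fix any such $\lambda^*$. These two conditions and (2.3) give

$$
J(u,z)-J^*\ge\frac\alpha2\|u-u^*\|^2-\|\lambda^*\|\,\|u-z\|,\qquad\forall\, u\in U^{ad},\ z\in L^2(\Omega).
\tag{2.4}
$$

**Remark 2.1.** The constants of [13] have $|\Omega|$ where (2.2) has $|\Omega|^{1/2}$. They rest on the estimate $\|u\|\le\max\{|u_a|,|u_b|\}|\Omega|$, which fails for a constant control of maximal modulus when $|\Omega|<1$. Our results remain true if $M$ and $D$ are enlarged, so they hold with the printed constants when $|\Omega|\ge1$.

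### 2.2. Algorithmic framework

Let $\xi^0,\xi^1,\dots$ be independent samples with law $\mathcal P$, and write $G^k=\nabla F(u^k,\xi^k)$. The method of [13] is

$$
u^{k+1}=\arg\min_{u\in U^{ad}}\Big\{\langle G^k-\lambda^k,u\rangle+\frac\rho2\|u-z^k\|^2+\frac{\eta^k}2\|u-u^k\|^2\Big\},
\tag{2.5a}
$$

$$
z^{k+1}=\arg\min_{z\in L^2(\Omega)}\Big\{g(z)+\langle\lambda^k,z\rangle+\frac\rho2\|\varrho u^{k+1}+(1-\varrho)z^k-z\|^2\Big\},
\tag{2.5b}
$$

$$
\lambda^{k+1}=\lambda^k-\rho\big(\varrho u^{k+1}+(1-\varrho)z^k-z^{k+1}\big).
\tag{2.5c}
$$

Step (2.5a) is a projection onto $U^{ad}$. Step (2.5b) is the pointwise soft thresholding of $\varrho u^{k+1}+(1-\varrho)z^k-\lambda^k/\rho$ at level $\beta/\rho$.

Throughout, the initial point is deterministic and

$$
u^0\in U^{ad},\qquad z^0,\lambda^0\in L^2(\Omega),\qquad\rho>0,\qquad0<\varrho\le2,\qquad\eta^k=\alpha(k+1).
\tag{2.6}
$$

The condition $u^0\in U^{ad}$ is implicit in [13], where the gradient bound is applied at $u^0$. The averaged iterates are

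$$
\bar u^K=\frac1K\sum_{k=1}^Ku^k,\qquad\bar z^K=\frac1K\sum_{k=1}^Kz^k .
$$

## 3. Convergence Analysis

### 3.1. Preliminaries

We denote the errors and the accumulated residual by

$$
v^k=u^k-u^*,\qquad w^k=z^k-u^*,\qquad r^k=\sum_{i=1}^k(u^i-z^i),
$$

so that $r^0=0$ and $r^K=K(\bar u^K-\bar z^K)$. We split the penalty parameter as

$$
\rho=\sigma+\tau,\qquad\sigma=\frac{\rho\varrho}2>0,\qquad\tau=\frac{\rho(2-\varrho)}2\ge0 .
$$

The update (2.5c) then reads

$$
\lambda^{k+1}-\lambda^k=-2\sigma(u^{k+1}-z^{k+1})-(\sigma-\tau)(z^{k+1}-z^k).
$$

Summing it gives an explicit formula for a shifted multiplier:

$$
m^k:=\lambda^k+(\sigma-\tau)w^k=m^0-2\sigma r^k .
\tag{3.1}
$$

The sampling error enters only through

$$
\zeta^k=\langle\nabla f(u^k)-G^k,v^k\rangle,\qquad N_K=\sum_{k=0}^{K-1}\zeta^k .
$$

Since $u^k\in U^{ad}$ is determined by $\xi^0,\dots,\xi^{k-1}$, Lemma 2.1 shows that the $\zeta^k$ are martingale differences with $|\zeta^k|\le2MD$. The Azuma–Hoeffding inequality [2] states that a sum of $K$ martingale differences, each bounded in modulus by $c$, exceeds $ct\sqrt K$ with probability at most $e^{-t^2/2}$ for every $t\ge0$. Hence

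$$
\mathbb E[N_K]=0,\qquad\operatorname{Prob}\big(N_K>2MD\,\theta\sqrt{K\ln K}\big)\le K^{-\theta^2/2},\quad\forall\,\theta\ge0.
\tag{3.2}
$$

Finally, for $\gamma>\|\lambda^*\|$ we use the constants of [13]:

$$
C_1=\frac{2M^2}\alpha,\qquad C_2=C_1+\frac\mu2\big(\|z^0-z^*\|^2+2\|\lambda^0\|^2+2\gamma^2\big),\qquad C_3=2MD+C_1+C_2,
$$

$$
\mu=\frac{\rho^2+1+\sqrt{(\rho^2+1)^2+4\rho^2\varrho(\varrho-2)}}{2\rho\varrho}.
$$

### 3.2. Convergence property

The first lemma contains everything we need about ADMM. It uses no property of the vectors $G^k$.

**Lemma 3.1.** *Let the iterates be generated by (2.5) under (2.6). For every $K\ge1$,*

$$
\sum_{k=0}^{K-1}\Big\{\langle G^k+\eta^k(u^{k+1}-u^k),v^{k+1}\rangle+g(z^{k+1})-g(u^*)\Big\}\le\tau\|w^0\|^2+\langle m^0,r^K\rangle-\sigma\|r^K\|^2 .
\tag{3.3}
$$

*Proof.* By (3.1),

$$
\lambda^k-\rho(u^{k+1}-z^k)=m^k+2\tau w^k-\rho v^{k+1},\qquad\lambda^{k+1}=m^k-2\sigma v^{k+1}+\rho w^{k+1}.
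$$

We test the optimality condition of (2.5a) with $u^*$. We do the same for that of (2.5b), which is $-\lambda^{k+1}\in\partial g(z^{k+1})$. This gives

$$
\begin{aligned}
\langle G^k+\eta^k(u^{k+1}-u^k),v^{k+1}\rangle&\le\langle m^k,v^{k+1}\rangle+2\tau\langle w^k,v^{k+1}\rangle-\rho\|v^{k+1}\|^2,\\
g(z^{k+1})-g(u^*)&\le-\langle m^k,w^{k+1}\rangle+2\sigma\langle v^{k+1},w^{k+1}\rangle-\rho\|w^{k+1}\|^2 .
\end{aligned}
$$

Add these inequalities, and use $\rho=\sigma+\tau$ and $2\langle w^k,v^{k+1}\rangle\le\|w^k\|^2+\|v^{k+1}\|^2$. The $k$-th term of (3.3) is then at most

$$
\langle m^k,v^{k+1}-w^{k+1}\rangle-\sigma\|v^{k+1}-w^{k+1}\|^2+\tau\big(\|w^k\|^2-\|w^{k+1}\|^2\big).
$$

Since $v^{k+1}-w^{k+1}=r^{k+1}-r^k$ and $m^k=m^0-2\sigma r^k$, this equals

$$
\langle m^0,r^{k+1}-r^k\rangle-\sigma\big(\|r^{k+1}\|^2-\|r^k\|^2\big)+\tau\big(\|w^k\|^2-\|w^{k+1}\|^2\big).
$$

Summing over $k$ proves (3.3). $\square$

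Adding the usual estimate for a stochastic gradient step gives the inequality from which all three theorems follow.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, let $\gamma>\|\lambda^*\|$ and $K\ge1$, and set*

$$
\varepsilon_K=\frac{C_1\ln K+C_2+N_K}K .
$$

*Then, on every sample path,*

$$
J(\bar u^K,\bar z^K)-J^*+\gamma\|\bar u^K-\bar z^K\|+\frac\alpha2\|u^K-u^*\|^2\le\varepsilon_K,
\tag{3.4}
$$

$$
(\gamma-\|\lambda^*\|)\|\bar u^K-\bar z^K\|+\frac\alpha2\|\bar u^K-u^*\|^2+\frac\alpha2\|u^K-u^*\|^2\le\varepsilon_K .
\tag{3.5}
$$

*Proof.* Write $\Delta=u^{k+1}-u^k$. By Lemma 2.1,

$$
\begin{aligned}
f(u^{k+1})-f(u^*)&\le M\|\Delta\|+\langle\nabla f(u^k),v^k\rangle-\frac\alpha2\|v^k\|^2\\
&\le2M\|\Delta\|+\langle G^k,v^{k+1}\rangle+\zeta^k-\frac\alpha2\|v^k\|^2 .
\end{aligned}
$$

We have $2M\|\Delta\|\le2M^2/\eta^k+\eta^k\|\Delta\|^2/2$ and $\|\Delta\|^2=2\langle\Delta,v^{k+1}\rangle+\|v^k\|^2-\|v^{k+1}\|^2$. With $\eta^k=\alpha(k+1)$, it follows that

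$$
f(u^{k+1})-f(u^*)\le\langle G^k+\eta^k\Delta,v^{k+1}\rangle+\frac{\alpha k}2\|v^k\|^2-\frac{\alpha(k+1)}2\|v^{k+1}\|^2+\frac{C_1}{k+1}+\zeta^k .
$$

Sum over $k=0,\dots,K-1$, add (3.3), and use the convexity of $J$. The result is

$$
K\big(J(\bar u^K,\bar z^K)-J^*\big)-\langle m^0,r^K\rangle+\sigma\|r^K\|^2+\frac{\alpha K}2\|v^K\|^2\le\tau\|w^0\|^2+C_1(1+\ln K)+N_K .
\tag{3.6}
$$

By the Cauchy–Schwarz and Young inequalities,

$$
\sigma\|r^K\|^2-\langle m^0,r^K\rangle\ge\gamma\|r^K\|-\frac{(\gamma+\|m^0\|)^2}{4\sigma}.
$$

Since $r^K=K(\bar u^K-\bar z^K)$, this proves (3.4) with $C_2$ replaced by $C_1+B$, where

$$
B=\tau\|w^0\|^2+\frac{(\gamma+\|m^0\|)^2}{4\sigma}.
$$

It remains to compare the two constants. Put $s=\|z^0-z^*\|$ and $t=\gamma+\|\lambda^0\|$. Then $\gamma+\|m^0\|\le t+\rho|\varrho-1|s$, so

$$
B\le\frac{\rho^2s^2+2\rho|\varrho-1|st+t^2}{2\rho\varrho}\le\frac\mu2(s^2+t^2)\le C_2-C_1 .
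$$

The middle inequality holds because the quadratic form in the numerator has trace $\rho^2+1$ and determinant $\rho^2\varrho(2-\varrho)$, and therefore has largest eigenvalue $\rho\varrho\mu$. This proves (3.4). Inserting (2.4) into (3.4) gives (3.5). $\square$

**Remark 3.1.** After division by $K$, the first three terms of (3.6) are

$$
J(\bar u^K,\bar z^K)-J^*-\langle m^0,\bar u^K-\bar z^K\rangle+\frac{\rho\varrho K}2\|\bar u^K-\bar z^K\|^2 .
$$

Thus the averages approximately minimize an augmented Lagrangian with the fixed multiplier $m^0$ and the growing penalty $\rho\varrho K$. The constants agree with those of [13] because $\|m^k\|^2/(4\sigma)+\tau\|w^k\|^2$ is half the squared matrix norm of $(w^k,\lambda^k)$ used there. The shift (3.1) diagonalizes that norm.

**Theorem 3.1.** *Let the iterates be generated by (2.5) under (2.6). Then*

$$
\lim_{K\to\infty}\mathbb E\big[\|\bar u^K-u^*\|+\|\bar z^K-z^*\|\big]=0,\qquad\lim_{K\to\infty}\mathbb E\big[\|u^K-u^*\|\big]=0 .
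$$

*Proof.* By (3.2), $\mathbb E[\varepsilon_K]=(C_1\ln K+C_2)/K\to0$. Hence each of the three nonnegative terms in (3.5) tends to zero in mean. The claims follow from the Cauchy–Schwarz inequality and $\|\bar z^K-z^*\|\le\|\bar z^K-\bar u^K\|+\|\bar u^K-u^*\|$. $\square$

### 3.3. Convergence rate and high probability bounds

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $\gamma>\|\lambda^*\|$ and $K\ge1$,*

$$
\mathbb E\big[J(\bar u^K,\bar z^K)-J^*\big]\le\frac{C_1\ln K+C_2}K,\qquad
\mathbb E\big[\|\bar u^K-\bar z^K\|\big]\le\frac{C_1\ln K+C_2}{(\gamma-\|\lambda^*\|)K}.
$$

*Proof.* Take expectations in (3.4) and (3.5), and use $\mathbb E[N_K]=0$. $\square$

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, let $\gamma>\|\lambda^*\|$, $K\ge1$ and $\theta\ge0$. With probability at least $1-K^{-\theta^2/2}$,*

$$
\max\Big\{J(\bar u^K,\bar z^K)-J^*,\ (\gamma-\|\lambda^*\|)\|\bar u^K-\bar z^K\|\Big\}\le\frac{C_1\ln K+C_2}K+2MD\,\theta\sqrt{\frac{\ln K}K}.
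\tag{3.7}
$$

*If moreover $\theta\sqrt{K\ln K}>\max\{1,\ln K\}$, in particular if $\theta\ge1$ and $K\ge2$, then*

$$
\begin{aligned}
\operatorname{Prob}\Big(J(\bar u^K,\bar z^K)-J^*<\frac{\theta C_3\sqrt{\ln K}}{\sqrt K}\Big)&\ge1-K^{-\theta^2/3},\\
\operatorname{Prob}\Big(\|\bar u^K-\bar z^K\|<\frac{\theta C_3\sqrt{\ln K}}{(\gamma-\|\lambda^*\|)\sqrt K}\Big)&\ge1-K^{-\theta^2/3}.
\end{aligned}
\tag{3.8}
$$

*Proof.* By Lemma 3.2, the left side of (3.7) is at most $\varepsilon_K$, so (3.7) follows from (3.2). Under the additional condition,

$$
C_1\ln K+C_2\le(C_1+C_2)\max\{1,\ln K\}<(C_1+C_2)\,\theta\sqrt{K\ln K}.
$$

The right side of (3.7) is then smaller than $\theta C_3\sqrt{\ln K/K}$. Since $K^{-\theta^2/2}\le K^{-\theta^2/3}$, we obtain (3.8). $\square$

**Remark 3.2.** The assertion (3.8) cannot hold for all $\theta\ge0$, as it is stated in [13]. Take $\varrho=1$, $\lambda^0=0$ and $u_a\ge\beta/\rho$. Soft thresholding gives $z^1=u^1-\beta/\rho$ and $\lambda^1=-\beta$. By induction, $z^k=u^k$ and $\lambda^k=-\beta$ for all $k\ge2$. Therefore

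$$
\|\bar u^K-\bar z^K\|=\frac{\beta|\Omega|^{1/2}}{\rho K}
$$

on every sample path. For fixed $K\ge2$ and sufficiently small $\theta>0$, the second event in (3.8) is empty, whereas $1-K^{-\theta^2/3}>0$.

## 4. Conclusion

We have reproved the convergence, the expected rate and, in corrected form, the high-probability bound of the stochastic proximal linearized ADMM of [13], under the assumptions (2.6). The explicit formula (3.1) for the multiplier reduces the ADMM part of the analysis to one telescoping sum. Together with the standard estimate for a stochastic gradient step, it gives a pathwise inequality. The three theorems follow from that inequality by taking expectations or by applying the Azuma–Hoeffding inequality.
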